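\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Var}{Var}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Regret Bound for Population-Based Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Population-Based Bandits (PB2) tunes hyperparameters during training by running a batch upper confidence bound rule on a drifting Gaussian process. Its regret guarantee was derived from a bound on the time-varying information gain, which rests on matrix perturbation theory. We give a proof that needs neither. Over a short block of rounds, the weights that would be optimal for a static function still predict the drifting one, with at most twice the error. This follows from the triangle inequality and reduces the guarantee to the textbook static case. For longer blocks the guarantee is trivial. We recover the published inequality verbatim when the noise variance is at most one. For larger noise we correct its constant, and show by example that a correction is necessary.
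\end{abstract}

\section{Introduction}

The best hyperparameters for a learning algorithm often change as training proceeds. Population Based Training \cite{pbt} tracks them by training several agents at once and periodically changing their configurations. Parker-Holder, Nguyen and Roberts \cite{pb2} proposed choosing the new configurations with a time-varying Gaussian process (GP) bandit. Their main theorem bounds the cumulative regret of the resulting algorithm, PB2.

The argument behind that theorem has several layers. It compares PB2 with an auxiliary uncertainty sampling scheme and bounds the variances of that scheme by a time-varying information gain. It then adapts an estimate of Bogunovic, Scarlett and Cevher \cite{tv}, whose proof splits the information gain into blocks and perturbs the eigenvalues of each block's kernel matrix. Later work sharpens this estimate \cite{imamura,mandl}, but still passes through the time-varying information gain.

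Our contribution is to replace these layers by one pointwise inequality. If $\omega$ is the drift rate and $\sigma_f^2$ the noise variance, then within any block of $n$ rounds
\[
\text{posterior standard deviation}\ \le\ \Big(1+\frac{n\sqrt{\omega}}{\sigma_f}\Big)\times\text{static posterior standard deviation}.
\]
Its proof takes a few lines and involves no matrices (Lemma~\ref{lem:key}). The only other ingredients are the two standard steps in the analysis of GP-UCB \cite{gpucb}, which we also prove in full.

\section{Problem Statement}\label{sec:problem}

We work in the model of \cite{pb2,tv}. Let $\D\subset[0,r]^d$ be compact and convex, and let $k$ be a kernel on $\D$ with the usual normalization $k(x,x)\le1$. Given independent $g_1,g_2,\ldots\sim GP(0,k)$ and $\omega\in[0,1]$, the reward functions are
\[
f_1=g_1,\qquad f_{t+1}=\sqrt{1-\omega}\,f_t+\sqrt{\omega}\,g_{t+1}.
\]
Thus each $f_t$ has law $GP(0,k)$, and
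\begin{equation}\label{eq:cov}
\E\big[f_t(x)f_i(x')\big]=(1-\omega)^{|t-i|/2}\,k(x,x').
\end{equation}
In round $t$, each agent $j=1,\dots,B$ picks $x_{t,j}\in\D$. The values $y_{t,j}=f_t(x_{t,j})+\epsilon_{t,j}$ are then revealed, with independent noises $\epsilon_{t,j}\sim\mathcal N(0,\sigma_f^2)$ and $\sigma_f>0$. With $x_t^*$ a maximizer of $f_t$, the \textbf{regret} of the population is
\[
R_{TB}=\sum_{t=1}^T\Big(f_t(x_t^*)-\max_{j\le B}f_t(x_{t,j})\Big).
\]
It will be bounded in terms of the \textbf{static information gain}
\[
\gamma_n=\sup_{m\le n}\ \sup_{z_1,\dots,z_m\in\D}\ \tfrac12\log\det\Big(I+\sigma_f^{-2}\big[k(z_i,z_l)\big]_{i,l=1}^m\Big).
\]

\section{The Regret of Population-Based Bandits}

\subsection{The Selection Rule}

\paragraph{The surrogate model.}
Given the data from rounds before $t$, the value $f_t(x)$ is Gaussian with mean and variance
\[
\mu_t(x)=\tilde{\mathbf k}^{\top}(\tilde{\mathbf K}+\sigma_f^2I)^{-1}\mathbf y,
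\qquad
\sigma_t^2(x)=k(x,x)-\tilde{\mathbf k}^{\top}(\tilde{\mathbf K}+\sigma_f^2I)^{-1}\tilde{\mathbf k}.
\]
Here $\mathbf y$ lists the past observations of all agents, and $\tilde{\mathbf K}$ and $\tilde{\mathbf k}$ are the corresponding covariances from \eqref{eq:cov}. These are the usual formulas for fixed query points \cite{rw}. They hold for adaptive queries too, because each query is determined by earlier observations.

\paragraph{Choosing a batch.}
Let $\sigma_{t,j}$ be the standard deviation obtained by adding the pending points $x_{t,1},\dots,x_{t,j-1}$ to the past queries. For parameters $\beta_t>0$, PB2 selects
\[
x_{t,j}\in\argmax_{x\in\D}\ \mu_t(x)+\sqrt{\beta_t}\,\sigma_{t,j}(x),\qquad j=1,\dots,B.
\]
We use only the case $j=1$: the point $x_t:=x_{t,1}$ maximizes $U_t:=\mu_t+\sqrt{\beta_t}\,\sigma_t$.

\subsection{Convergence Guarantee}

The following is the main theorem of \cite{pb2} (Theorem~2 there, restated as Theorem~10), with the constant adjusted when $\sigma_f>1$. The proof is in Appendix~\ref{sec:theory}.

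\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:problem}, assume that $f\sim GP(0,k)$ is almost surely continuously differentiable and that, for some $a,b>0$,
\begin{equation}\label{eq:tail}
\Pr\Big(\sup_{x\in\D}\Big|\frac{\partial f(x)}{\partial x^{(l)}}\Big|\ge L\Big)\le a\,e^{-(L/b)^2}
\qquad(L\ge0,\ l=1,\dots,d).
\end{equation}
Fix $\delta\in(0,1)$ and let
\[
\beta_t=2\log\frac{\pi^2t^2}{2\delta}+2d\log\bigg(rdbt^2\sqrt{\log\frac{da\pi^2t^2}{2\delta}}\bigg),
\qquad
C_1=\frac{32}{\log\big(1+\min\{\sigma_f^{2},\sigma_f^{-2}\}\big)}.
\]
With probability at least $1-\delta$, for all positive integers $T$ and $\tilde N$, PB2 with $B$ agents satisfies
\begin{equation}\label{eq:main}
R_{TB}\le\sqrt{C_1T\beta_T\Big(\frac{T}{\tilde NB}+1\Big)\Big(\gamma_{\tilde NB}+\big[\tilde NB\big]^3\omega\Big)}+2 .
\end{equation}
\end{theorem}

The condition $B\ll T$ of \cite{pb2} is not needed. The proof also shows that short blocks need no drift term. On the same event, for every positive integer $n$ with $n^2\omega\le\sigma_f^2$,
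\begin{equation}\label{eq:short}
R_{TB}\le\sqrt{\frac{32}{\log(1+\sigma_f^{-2})}\,T\beta_T\Big\lceil\frac Tn\Big\rceil\gamma_n}+2 .
\end{equation}
For the squared exponential kernel, $\gamma_n=O((\log n)^{d+1})$ \cite{gpucb}. If $\omega\le\sigma_f^2$, taking $n=\min\{T,\lfloor\sigma_f/\sqrt\omega\rfloor\}$ gives $R_{TB}=\tilde O(\sqrt T+T\omega^{1/4})$ for fixed $\sigma_f$. Optimizing \eqref{eq:main} gives only $\omega^{1/6}$.

\paragraph{Remark (the constant).}
The theorem in \cite{pb2} is printed with $C_1=32/\log(1+\sigma_f^{2})$, whereas Lemma~9 of that paper has $32/\log(1+\sigma_f^{-2})$. Our constant is the former for $\sigma_f\le1$ and the latter for $\sigma_f\ge1$. So for $\sigma_f>1$ we do not prove the inequality with the printed constant. Section~\ref{sec:examples} shows that neither expression alone makes \eqref{eq:main} true at all noise levels.

\paragraph{Remark (the population size).}
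The right side of \eqref{eq:main} depends on $B$ only through the block length $\tilde NB$. The final displays of the proof in \cite{pb2} carry a further factor $1/B$ under the square root, which appears in neither statement of the theorem. That factor comes from a lemma that can fail under drift (Section~\ref{sec:examples}), and we do not claim it.

\section{Related Work}

\textbf{Gaussian Process Bandits.}
Lemmas~\ref{lem:ucb} and~\ref{lem:static} are the arguments of Srinivas et al.\ \cite{gpucb}. The first was carried over to drifting functions, with this $\beta_t$, in \cite{tv}. We add only some care in placing the grid inside $\D$ and rounding its size.

\textbf{Time-Varying Bandits.}
The closest work is \cite{tv}, to which the model, the use of blocks and the form of \eqref{eq:main} are due. The shortest route to \eqref{eq:main} that we know of from earlier work is to discard all agents but one and repeat the proof of Theorem~4.3 there. That proof introduces the time-varying information gain, shows that it is subadditive over blocks, and bounds the difference between two kernel matrices in Frobenius norm. It then compares their log-determinants through Mirsky's theorem and Jensen's inequality. Lemma~\ref{lem:key} replaces all of these steps. Static and drifting posteriors are also compared in \cite{tv}, for a different algorithm that resets, at the price of an additive error. Our comparison is one-sided and multiplicative.

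Imamura et al.\ \cite{imamura} reduced the block error in the information gain from order $n^3\omega$ to $n^{5/2}\omega$, and Mandl and Kekkonen \cite{mandl} reduced it to $n^2\omega\sqrt{\gamma_n}$. The exponent $1/4$ above is already in \cite{mandl}, and for Mat\'ern kernels their exponent is better than the one \eqref{eq:short} gives. We claim a simpler proof, not a new rate.

\textbf{Batch and Population Methods.}
PB2 takes its batch rule from Desautels et al.\ \cite{bucb}. Bounding the regret of a batch by that of its first point is the opening step in \cite{pb2}, and appears earlier in Contal et al.\ \cite{contal}.

\textbf{Linear Prediction.}
Viewing a posterior variance as a least squared error is classical in kriging, as is evaluating the optimal weights of one covariance under another \cite{stein}. That the posterior variance controls the norm of the weights is also known; see Vakili et al.\ \cite{vakili}. Lemma~\ref{lem:key} combines these ideas.

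\section{Examples}\label{sec:examples}

These examples justify the two remarks and play no part in the proof. Take $\D=[0,1]$, $k(x,x')=xx'$ and $\delta=1/4$. Then $f_t(x)=\theta_tx$ with $\theta_t\sim\mathcal N(0,1)$, condition \eqref{eq:tail} holds with $a=1$ and $b=\sqrt2$, and $\beta_t>1$.

\textbf{The constant $32/\log(1+\sigma_f^{2})$ fails for large noise.}
Let $\omega=0$, fix $T\ge10$, $B$ and $\tilde N$, and let $\sigma_f\to\infty$. Each acquisition function has the form $x\,(m_t+\sqrt{\beta_tv_{t,j}})$, where $m_t$ and $v_{t,j}$ are the posterior mean and variance of $\theta_1$, the latter counting pending points. We have $v_{t,j}\ge(1+TB\sigma_f^{-2})^{-1}\to1$ and $\E m_t^2=1-\E v_{t,1}\to0$. So with probability tending to one every query is $x=1$, and $R_{TB}=T\max\{-\theta_1,0\}$. The last quantity exceeds $3$ with probability at least $\Pr(\theta_1<-0.3)>1/3>\delta$. With this constant, however, the right side of \eqref{eq:main} tends to $2$.

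\textbf{The constant $32/\log(1+\sigma_f^{-2})$ fails for small noise.}
Let $\omega=1$, $B=1$ and $\tilde N=T$. The $\theta_t$ are independent, so every query is $x=1$ and $R_{TB}=\sum_t\max\{-\theta_t,0\}$, whatever the value of $\sigma_f$. Hence $R_{TB}/T\to1/\sqrt{2\pi}$ almost surely. Here $\gamma_T=\frac12\log(1+T\sigma_f^{-2})$, so with this constant the right side of \eqref{eq:main} tends to $\sqrt{32T\beta_T}+2=o(T)$ as $\sigma_f\to0$. Choosing $T$ large and then $\sigma_f$ small violates the bound.

\textbf{Uncertainty can grow between rounds.}
Lemma~7 of \cite{pb2}, the source of the factor $1/B$, asserts that $\max_x\sigma_{t+1,1}(x)\le\max_x\sigma_{t,j}(x)$. For $\omega=1$ and $j=B=2$, the left side is $1$ and the right side is $(1+\sigma_f^{-2})^{-1/2}<1$.

\section{Conclusion}

The regret bound for PB2 follows from the static analysis of GP-UCB and one application of the triangle inequality. The dynamics enter only through the estimate $\E(f_t(x)-f_i(x))^2\le2\omega|t-i|$. The same proof therefore covers any jointly Gaussian sequence with marginals $GP(0,k)$ that satisfies this estimate, provided the algorithm uses the true posterior.

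\begin{thebibliography}{99}

\bibitem{tv}
I.~Bogunovic, J.~Scarlett, and V.~Cevher.
Time-varying Gaussian process bandit optimization.
In \emph{AISTATS}, 2016. arXiv:1601.06650.

\bibitem{contal}
E.~Contal, D.~Buffoni, A.~Robicquet, and N.~Vayatis.
Parallel Gaussian process optimization with upper confidence bound and pure exploration.
In \emph{ECML PKDD}, 2013.

\bibitem{bucb}
T.~Desautels, A.~Krause, and J.~Burdick.
Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization.
In \emph{ICML}, 2012. arXiv:1206.6402.

\bibitem{imamura}
H.~Imamura, N.~Charoenphakdee, F.~Futami, I.~Sato, J.~Honda, and M.~Sugiyama.
Time-varying Gaussian process bandit optimization with non-constant evaluation time.
arXiv:2003.04691, 2020.

\bibitem{pbt}
M.~Jaderberg et al.
Population based training of neural networks.
arXiv:1711.09846, 2017.

\bibitem{mandl}
M.~Mandl and H.~Kekkonen.
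Sharper regret bounds for time-varying Gaussian process bandits with constant exploration.
arXiv:2608.18863, 2026.

\bibitem{pb2}
J.~Parker-Holder, V.~Nguyen, and S.~J. Roberts.
Provably efficient online hyperparameter optimization with population-based bandits.
In \emph{NeurIPS}, 2020. arXiv:2002.02518.

\bibitem{rw}
C.~E. Rasmussen and C.~K.~I. Williams.
\emph{Gaussian Processes for Machine Learning}.
MIT Press, 2006.

\bibitem{gpucb}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{ICML}, 2010.

\bibitem{stein}
M.~L. Stein.
\emph{Interpolation of Spatial Data: Some Theory for Kriging}.
Springer, 1999.

\bibitem{vakili}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu.
Optimal order simple regret for Gaussian process bandits.
In \emph{NeurIPS}, 2021.

\end{thebibliography}

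\appendix

\section{Theoretical Results}\label{sec:theory}

\textbf{Assumptions.}
The hypotheses of Theorem~\ref{thm:main} are in force, and $x_t=x_{t,1}$ is the first agent's query. We prove the two standard lemmas first, then the new comparison, and finally the theorem.

\subsection{Standard Lemmas}

\begin{lemma}[after \cite{gpucb,tv}]\label{lem:ucb}
With probability at least $1-\delta$, for all $t\ge1$,
\[
f_t(x_t^*)-f_t(x_t)\le2\sqrt{\beta_t}\,\sigma_t(x_t)+t^{-2}.
\]
\end{lemma}

\begin{proof}
Put $p_t=2\delta/(\pi^2t^2)$, $L_t=b\sqrt{\log(da/p_t)}$ and $\tau_t=rdt^2L_t$, so that $e^{-\beta_t/2}=p_t\tau_t^{-d}$. (Taking $L=0$ in \eqref{eq:tail} gives $a\ge1$, so $L_t>0$.) Since $\sum_t3p_t=\delta$, it suffices to show that round $t$ fails with probability at most $3p_t$.

By \eqref{eq:tail} and the convexity of $\D$, the function $f_t$ is $L_t$-Lipschitz in the $\ell_1$ norm, except with probability $p_t$. If $\tau_t<1$, this already bounds the left side by $rdL_t<t^{-2}$.

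If $\tau_t\ge1$, cut $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes, and let $G$ consist of the Euclidean projections of their centers onto $\D$. Projection onto $\D$ does not increase distances, and $2\lfloor\tau_t\rfloor\ge\tau_t$. So every point of $\D$ is within Euclidean distance $r\sqrt d/\tau_t$ of $G$, and hence within $\ell_1$ distance $rd/\tau_t=t^{-2}/L_t$.

Given the past, $x_t$ is fixed, and by the Gaussian tail bound each of the inequalities
\[
f_t(z)\le U_t(z)\quad(z\in G),\qquad f_t(x_t)\ge\mu_t(x_t)-\sqrt{\beta_t}\,\sigma_t(x_t)
\]
fails with probability at most $e^{-\beta_t/2}$. There are at most $2\tau_t^d$ of them, so all hold except with probability $2p_t$. On these events, with $z\in G$ nearest to $x_t^*$ in $\ell_1$,
\[
f_t(x_t^*)-t^{-2}\le f_t(z)\le U_t(z)\le U_t(x_t)\le f_t(x_t)+2\sqrt{\beta_t}\,\sigma_t(x_t).\qedhere
\]
\end{proof}

The next two lemmas concern posterior variances, which depend only on the query locations. We prove them for arbitrary \emph{deterministic} locations, so they hold on every run of the algorithm.

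Fix a block $J$ of at most $n$ consecutive rounds. Let $g\sim GP(0,k)$ be independent of the noise, and put $Y_i=g(x_i)+\epsilon_{i,1}$. For $t\in J$, define the \emph{static} posterior variance
\[
s_t^2=\Var\big(g(x_t)\ \big|\ Y_i:\ i\in J,\ i<t\big)\in[0,1].
\]

\begin{lemma}[\cite{gpucb}]\label{lem:static}
$\displaystyle\sum_{t\in J}s_t^2\le\frac{2\gamma_n}{\log(1+\sigma_f^{-2})}$.
\end{lemma}

\begin{proof}
The vector $(Y_t)_{t\in J}$ has covariance $\sigma_f^2I+K$, where $K=[k(x_i,x_l)]_{i,l\in J}$. Its determinant is the product of the successive conditional variances $\sigma_f^2+s_t^2$. By concavity of the logarithm,
\[
\log(1+\sigma_f^{-2})\sum_{t\in J}s_t^2\le\sum_{t\in J}\log(1+\sigma_f^{-2}s_t^2)=\log\det(I+\sigma_f^{-2}K)\le2\gamma_n.\qedhere
\]
\end{proof}

\subsection{Convergence Analysis}

Write $\|Z\|=(\E Z^2)^{1/2}$. For a variable $Z$ and a vector $Y$ that are centered and jointly Gaussian, the conditional mean of $Z$ is its best linear predictor, so
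\begin{equation}\label{eq:ls}
\sqrt{\Var(Z\mid Y)}=\min_w\|Z-w^{\top}Y\|.
\end{equation}

\begin{lemma}\label{lem:key}
For every $t\in J$, we have $\sigma_t(x_t)\le\big(1+n\sqrt\omega/\sigma_f\big)\,s_t$.
\end{lemma}

\begin{proof}
All sums run over $i\in J$ with $i<t$. Take $g=f_t$ in the definition of $s_t$. By \eqref{eq:ls} there are weights $w_i$ such that
\[
e=f_t(x_t)-\sum w_i\big(f_t(x_i)+\epsilon_{i,1}\big)\qquad\text{satisfies}\qquad\|e\|=s_t .
\]
The noise is independent of $f_t$, so $\sigma_f^2\sum w_i^2\le s_t^2$.

Let $\Delta_i=f_t(x_i)-f_i(x_i)$. By \eqref{eq:cov} and Bernoulli's inequality, $\|\Delta_i\|^2\le2\big(1-(1-\omega)^{t-i}\big)\le2\omega(t-i)$. Hence $\sum\|\Delta_i\|^2\le n^2\omega$.

Now apply the same weights to the actual observations $y_{i,1}$, and give every other observation weight zero. By \eqref{eq:ls}, the triangle inequality and Cauchy--Schwarz,
\[
\sigma_t(x_t)\le\Big\|f_t(x_t)-\sum w_iy_{i,1}\Big\|
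=\Big\|e+\sum w_i\Delta_i\Big\|
\le s_t+\sum|w_i|\,\|\Delta_i\|
\le s_t+\frac{s_t}{\sigma_f}\,n\sqrt\omega.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:ucb}. The best agent does at least as well as the first, $\beta_t\le\beta_T$ for $t\le T$, and $\sum_tt^{-2}<2$. So by Cauchy--Schwarz,
\[
R_{TB}\le\sqrt{T\beta_TV}+2,\qquad\text{where } V=4\sum_{t=1}^T\sigma_t^2(x_t).
\]
Let $n$ be any positive integer.

If $n^2\omega\le\sigma_f^2$, split the rounds into $\lceil T/n\rceil$ blocks of length at most $n$. In each block $\sigma_t(x_t)\le2s_t$ by Lemma~\ref{lem:key}, so Lemma~\ref{lem:static} gives
\[
V\le\frac{32}{\log(1+\sigma_f^{-2})}\Big\lceil\frac Tn\Big\rceil\gamma_n\le C_1\Big(\frac Tn+1\Big)\gamma_n .
\]
The first of these inequalities proves \eqref{eq:short}.

If $n^2\omega>\sigma_f^2$, use $\sigma_t(x_t)\le1$ and $C_1\ge32/\log(1+\sigma_f^2)\ge32/\sigma_f^2$ to get
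\[
V\le4T\le\frac{4}{\sigma_f^2}\,Tn^2\omega\le C_1\,\frac Tn\,n^3\omega .
\]

In both cases $V\le C_1(T/n+1)(\gamma_n+n^3\omega)$. Taking $n=\tilde NB$ gives \eqref{eq:main}.
\end{proof}

\end{document}
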